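# Identifiability of Cross-Covariances in Functional Mixed Membership Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional mixed membership models represent each curve as a convex combination of $K$ dependent Gaussian processes, whose joint covariance is expanded in $P$ basis functions and $M$ eigenfunctions. The likelihood involves only the symmetric part of each cross-covariance function. In this manuscript, we ask when the antisymmetric part is determined all the same. If the fitted model allows arbitrarily many eigenfunctions and $K\le 9$, it is determined for almost every parameter exactly when $M\le\min\{K\circ P-1,\,K+P-3\}$, where $K\circ P$ is the Hopf–Stiefel number. If the number of eigenfunctions is correctly specified and $K\le3$, the exact condition is $\binom{KP-M+1}{2}>\binom K2\binom P2$. For general $K$, the first threshold has order $K+P$ and the second has order $KP$. These results correct an identifiability lemma of Marco et al. and show when over-specifying the number of eigenfunctions is harmless.

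## 1 Introduction

Mixed membership models describe a heterogeneous population by letting each observation belong partly to several latent features. In the functional models of Marco et al. (2024a), the features are Gaussian processes, and they are deliberately allowed to be dependent. Their joint covariance is represented by a truncated multivariate Karhunen–Loève expansion. Marco et al. (2024b) add covariates to the mean. Because the number of eigenfunctions is hard to choose, they recommend fitting many and shrinking the excess through the prior.

Work on identifiability has concentrated on the allocations and feature means, for which geometric conditions are available (Chen et al., 2023). Dharmawan and Chin (2026) treat a scalar model with two independent features. For the dependence between features, the only result we know is Lemma 2.1 of Marco et al. (2024b), which asserts that the cross-covariances are identifiable for every number of eigenfunctions. Its proof treats a cross-covariance matrix as symmetric, and the assertion is false as stated (Section 3).

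In this manuscript, we determine when the conclusion does hold. The antisymmetric parts are absent from the likelihood, but they are constrained, because the joint covariance is positive semidefinite and has low rank. The question is how many eigenfunctions the true model can have before these constraints stop determining them. We answer it exactly for up to nine features when the fitted rank is unrestricted, and for up to three features when the fitted rank is correct. Marco et al. (2024b) report computational difficulties beyond three features, so both answers cover the main range of application.

Section 2 states the results and relates them to work on sums of squares. Section 3 works through models with few features, and Section 4 discusses what remains open. All proofs are in the Supplementary Materials.

## 2 Cross-Covariances in Functional Mixed Membership Models

### 2.1 Model Specification

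Let $K,P\ge2$ and $1\le M\le KP$. The $i$th curve has allocation vector $z_i=(Z_{i1},\dots,Z_{iK})'$ and a row vector of covariates $x_i$. It is observed at $n_i$ points, where the basis functions take the values $S_i\in\mathbb R^{P\times n_i}$. In the model of Marco et al. (2024b), the curves are independent, with

$$Y_i\sim \mathrm N\Big\{S_i'\sum_{k}Z_{ik}(\nu_k+\eta_kx_i'),\ S_i'V(z_i)S_i+\sigma^2I\Big\},\qquad V(z)=\sum_{k,l}z_kz_l\,\Sigma_{kl}. \tag{1}$$

Here $\Sigma_{kl}=\Phi_k\Phi_l'$, and $\Phi_k\in\mathbb R^{P\times M}$ holds the coefficients of the pseudo-eigenfunctions of feature $k$. Stacking the $\Phi_k$ gives $\Phi\in\mathbb R^{KP\times M}$ and the joint covariance $\Sigma=\Phi\Phi'$.

We hold the allocations and mean parameters fixed. Our negative results remain true when these are unknown, and our positive results apply whenever they have been identified separately.

Let $\pi(\Sigma)$ be the matrix with blocks $(\Sigma_{kl}+\Sigma_{lk})/2$.

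**Lemma 2.1.** *Assume that each $S_i$ has rank $P<n_i$, and that the matrices $z_iz_i'$ span the symmetric $K\times K$ matrices. Then $(\Sigma,\sigma^2)$ and $(\Sigma^*,\sigma^{*2})$ give the same distribution in (1) if and only if $\sigma^2=\sigma^{*2}$ and $\pi(\Sigma)=\pi(\Sigma^*)$.*

We call $\Phi$ **identifiable** if $\Sigma$ is the only positive semidefinite matrix of rank at most $M$ with its value of $\pi$. We call $\Phi$ **universally identifiable** if $\Sigma$ is the only such matrix of any rank. The first notion corresponds to fitting the true number of eigenfunctions, and the second to fitting the full expansion.

"Almost every" refers to Lebesgue measure on $\mathbb R^{KP\times M}$. The multiplicative gamma prior used for this model has the same null sets.

### 2.2 Identifiability with an Over-Specified Number of Eigenfunctions

The answer involves three classical integers (Shapiro, 2000).

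- The *Hopf–Stiefel number* $K\circ P$ is the least $m$ such that $(x+y)^m=0$ in $\mathbb F_2[x,y]/(x^K,y^P)$.
- The number $K\#P$ is the least $m$ admitting a bilinear map $\mathbb R^K\times\mathbb R^P\to\mathbb R^m$ that is nonzero whenever both arguments are nonzero. The Hopf–Stiefel theorem states that $K\#P\ge K\circ P$.
- The *Hurwitz–Radon number* is $\rho(P)=8a+2^b$, where $P$ is an odd multiple of $2^{4a+b}$ and $0\le b\le3$.

**Theorem 2.2.** *Let $M_0=\min\{K\circ P-1,\ K+P-3\}$.*

1. *Suppose $M\le M_0$, or more generally $M\le\min\{K\#P-1,\,K+P-3\}$. Then almost every $\Phi$ is universally identifiable. Moreover, for almost every $\Phi$ there is $C_\Phi<\infty$ such that*
$$\|\Sigma^*-\Sigma\|\le C_\Phi\,\|\pi(\Sigma^*)-\pi(\Sigma)\|\quad\text{for all }\Sigma^*\succeq0. \tag{2}$$
2. *Suppose $\min(K,P)\le9$ and $M>M_0$. Then universal identifiability fails on a nonempty open set of $\Phi$.*
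3. *For arbitrary $K$ and $P$, it fails on a nonempty open set whenever $M\ge d(\lceil K/d\rceil+\lceil P/d\rceil-1)$ for some $d\in\{1,2,4,8\}$.*

Thus $M_0$ is the exact threshold for up to nine features. For all $K$ and $P$, the threshold lies between $\max(K,P)-1$ and $K+P-2$. By (2), any posterior contraction rate for $\pi(\Sigma)$ carries over to $\Sigma$, however many eigenfunctions are fitted.

The smallest rank at which the covariance $\Sigma_{kk}$ of a feature can be nonsingular is $M=P$. At this rank there is an exact answer for every $K$.

**Corollary 2.3.** *Let $M=P$. Almost every $\Phi$ is universally identifiable if and only if $K>\max\{2,\rho(P)\}$.*

### 2.3 Identifiability with a Correctly Specified Number of Eigenfunctions

Define
$$h=\binom{KP-M+1}{2}-\binom K2\binom P2 .$$
This is the number of distinct entries of $\pi(\Sigma)$ minus the dimension of the set of covariance matrices of rank $M$.

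**Theorem 2.4.**

1. *If $h\le0$, then almost every $\Phi$ fails to be identifiable.*
2. *If $h>0$ and $\min(K,P)\le3$, then almost every $\Phi$ is identifiable.*
3. *For arbitrary $K$ and $P$, almost every $\Phi$ is identifiable if $M\le K+P-2$ or $M\le\frac12(\lfloor K/2\rfloor-1)(\lfloor P/2\rfloor-1)$.*

For two features the exact condition is $M\le P$. For three features it is
$$M<3P+\tfrac12-\sqrt{3P(P-1)+\tfrac14}=(3-\sqrt3)P+O(1).$$
By part 3, knowing the rank raises the threshold from order $K+P$ to order $KP$.

### 2.4 Relationship to Sums of Squares

Knowing $\pi(\Sigma)$ is the same as knowing the biquadratic form $u'V(z)u=\|\Phi'(z\otimes u)\|^2$. Our question is therefore when a general sum of $M$ squares of bilinear forms has only one positive semidefinite Gram matrix, either among those of rank at most $M$ or among all.

Much of the work on these forms concerns the number of squares. Chua et al. (2017) discuss the connection with the Hurwitz problem. Blekherman, Dunbar and Zhou (2026) show that the worst case for $K=3$ requires $2P$ squares. For $K=2$, Blekherman et al. (2019) and Hanselka and Sinn (2019) study representations by $P+1$ squares. The count $h$ also appears in Dastidar et al. (2025), who ask when $2\times2$ minors span all quadrics on a generic subspace of matrices. We have not found the threshold $M_0$, or the exact three-feature threshold, in the literature.

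The proofs borrow several ideas.

- Real zeros are used to force a unique Gram matrix by Taveira Blomenhofer (2023). Our use of real linear sections follows Blekherman, Smith and Velasco (2016).
- Part 3 of Theorem 2.2 adapts an argument of Johnston (2013) on partial transposes to the classical polynomial multiplication maps.
- Lemma S4 is the analogue of Theorem 3.8 of Ottaviani and Turatti (2024), and of the stress criterion of Connelly (2005).
- The parity argument for $h=0$ follows Gortler et al. (2010).

## 3 A Case Study of Models with Few Features

Take $K=P=M=2$ and $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, and set $\Phi_1=I$ and $\Phi_2=\pm J$. Both signs give $V(z)=\|z\|^2I$, but they give opposite cross-covariances. The allocations and means are unchanged, so this is not label switching. Padding with zeros gives a counterexample to Lemma 2.1 of Marco et al. (2024b) for all $K,P,M\ge2$ and any basis.

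With a cosine and a sine as the basis, one feature in this example is a copy of the other, shifted by a quarter period. The data cannot tell which feature leads. If four eigenfunctions are fitted, the data cannot distinguish either case from independent features.

For two features at $M=P$, the set on which over-specification does harm can be described explicitly.

**Proposition 3.1.** *Let $K=2$ and $M=P$. Outside a null set, $\Phi$ is universally identifiable if and only if all eigenvalues of $\Phi_2\Phi_1^{-1}$ are real.*

The table gives the largest $M$ for which almost every $\Phi$ has the stated property.

| | $P=7$ | $P=8$ | $P=9$ | $P=10$ | $P=20$ | $P=50$ |
|---|---|---|---|---|---|---|
| $K=2$, universally identifiable | 6 | 7 | 8 | 9 | 19 | 49 |
| $K=2$, identifiable | 7 | 8 | 9 | 10 | 20 | 50 |
| $K=3$, universally identifiable | 7 | 7 | 9 | 10 | 19 | 50 |
| $K=3$, identifiable | 10 | 11 | 12 | 14 | 26 | 64 |

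For three features, $M_0=P-1$ when four divides $P$, and $M_0=P$ otherwise. For $P=8$, the threshold $M_0$ stays at 7 for $2\le K\le8$ and jumps to 14 at $K=9$. The simulations of Marco et al. (2024b) use $P=8$ and at most three randomly drawn eigenfunctions, so they lie in the range where (2) holds.

## 4 Discussion

In this manuscript, we showed that positivity alone identifies the cross-covariances of a generic low-rank model. For up to nine features, we found the rank at which this guarantee ends. Beyond that rank, a model with many eigenfunctions can admit a continuum of equivalent cross-covariances, and only the prior chooses among them. The symmetric parts remain identified at every rank.

Our answers are not complete for many features. We have not determined the universal threshold in general when $K,P\ge10$, nor whether $h>0$ suffices for identifiability when $K,P\ge4$. We have also not treated fitted ranks strictly between $M$ and $KP$, beyond the cases implied by the two theorems.

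---

# Supplementary Materials

## S1 Proof of Lemma 2.1 and Notation

Equality of the distributions means that $S_i'\{V(z_i)-V^*(z_i)\}S_i=(\sigma^{*2}-\sigma^2)I$ for all $i$. The left side is singular, so both sides vanish. Hence $V(z_i)=V^*(z_i)$. Since $V(z)$ is linear in $zz'$, we get $V=V^*$, which is equivalent to $\pi(\Sigma)=\pi(\Sigma^*)$. The converse is immediate. ∎

Let $\mathcal S$ and $\mathcal A$ be the spaces of symmetric $KP\times KP$ matrices whose $P\times P$ blocks are symmetric and antisymmetric, respectively. In coordinates,
$$Q_{ka,lb}=Q_{kb,la}\quad(Q\in\mathcal S),\qquad A_{ka,lb}=-A_{kb,la}=-A_{la,kb}\quad(A\in\mathcal A).$$
These spaces are orthogonal complements for the trace form, $\pi$ is the projection onto $\mathcal S$, and $\dim\mathcal A=\binom K2\binom P2$. Both are invariant under congruence by Kronecker products. For a product vector $w=z\otimes u$, we have $ww'\in\mathcal S$, and so $w'Aw=0$ for $A\in\mathcal A$. The setting is symmetric in $K$ and $P$.

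We use the same notation over $\mathbb C$, where the prime is still the ordinary transpose. A property is *generic* if it holds outside a proper complex algebraic subset. It then holds for almost every real parameter.

For $\Phi$ of rank $M$, put
$$\mathcal N=\ker\Phi',\qquad c=\dim\mathcal N=KP-M,\qquad \mathcal Q(\Phi)=\{Q\in\mathcal S:Q\Phi=0\}.$$
We say that $A$ *vanishes on* $\mathcal N$ if $x'Ay=0$ for all $x,y\in\mathcal N$. Two properties will be used throughout.

- **(P1)** No nonzero $A\in\mathcal A$ vanishes on $\mathcal N$.
- **(P2)** The column spaces of the matrices in $\mathcal Q(\Phi)$ together span $\mathcal N$.

## S2 Proofs of Theorem 2.2, Corollary 2.3 and Proposition 3.1

### S2.1 Below the Threshold

Let $X\subset\mathbb P^{KP-1}$ be the Segre variety of complex product vectors.

**Lemma S1.** *Let $\Phi$ be generic and $M\le K+P-2$. Then $X\cap\mathbb P\mathcal N$ spans $\mathbb P\mathcal N$, and (P1) and (P2) hold. If $M\le K+P-3$, then $X\cap\mathbb P\mathcal N$ is smooth and irreducible.*

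*Proof.* The variety $X$ is smooth and irreducible, has dimension $K+P-2$, and spans $\mathbb P^{KP-1}$. Let $\mathcal N_j$ be the annihilator of the first $j$ columns of $\Phi$, and let $X_j=X\cap\mathbb P\mathcal N_j$.

Consider a smooth irreducible variety of positive dimension that spans its ambient space. Its general hyperplane section is smooth and spans the hyperplane, and it is irreducible if the variety has dimension at least two (Bertini's theorem; Harris, 1992, Proposition 18.10). Applying this repeatedly proves the geometric assertions for each $X_j$. Property (P2) follows because $ww'\in\mathcal Q(\Phi)$ for every product vector $w\in\mathcal N$.

Suppose a nonzero $A\in\mathcal A$ vanishes on $\mathcal N_M$. Take the last $j<M$ such that $A$ does not vanish on $\mathcal N_j$. On $\mathcal N_j$, the quadratic form $x'Ax$ vanishes on a hyperplane, so it is a product of two nonzero linear forms. It also vanishes on $X_j$. This is impossible, since $X_j$ is irreducible and spans $\mathbb P\mathcal N_j$. ∎

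*Proof of Theorem 2.2, part 1.* Let $\Phi$ be real and satisfy the conclusions of Lemma S1. Since $M<K\#P$, there are nonzero real $z,u$ with $\Phi'(z\otimes u)=0$. The real points of an irreducible real variety with a smooth real point are Zariski dense in it. Therefore $\mathcal N$ has a basis $w_1,\dots,w_c$ of real product vectors.

Let $\mathcal T$ be the closed cone of real symmetric matrices whose quadratic form is nonnegative on $\mathcal N$. Suppose $A\in\mathcal T\cap\mathcal A$. Since $w_j'Aw_j=0$ for every $j$, nonnegativity forces $A$ to vanish on $\mathcal N$. By (P1), $A=0$.

It follows that $\|\pi(\cdot)\|$ has a positive minimum on the unit sphere of $\mathcal T$. Since $\Sigma^*-\Sigma\in\mathcal T$ for every $\Sigma^*\succeq0$, this proves (2). ∎

### S2.2 Above the Threshold

If $\Sigma+A\succeq0$ for some nonzero $A\in\mathcal A$, then all matrices $\Sigma+tA$ with $0\le t\le1$ are covariances with the same value of $\pi$. The next lemma gives a sufficient condition that survives perturbation.

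**Lemma S2.** *Suppose $\Phi_0$ has $m<KP$ columns and $\Phi_0\Phi_0'+A\succ0$ for some $A\in\mathcal A$. Then universal identifiability fails on a nonempty open set for every $M\ge m$.*

*Proof.* We have $A\neq0$ because $\Phi_0\Phi_0'$ is singular. Pad $\Phi_0$ with zero columns. Then $\Phi\Phi'+A\succ0$ for all nearby $\Phi$. ∎

The Hurwitz–Radon theorem states that, for $z\in\mathbb R^K$ and $u\in\mathbb R^m$ with $K\le\rho(m)$, the form $\|z\|^2\|u\|^2$ is a sum of $m$ squares of real bilinear forms. The first assertion below is a classical consequence. We give the proof because we also need the second.

**Lemma S3.** *Let $K,P\ge1$ and $\min(K,P)\le9$. Then $\|z\|^2\|u\|^2$ is a sum of $K\circ P$ squares of bilinear forms on $\mathbb R^K\times\mathbb R^P$. If $K\circ P=K+P-1$, one of these forms can be taken to be $z_Ku_P$.*

*Proof.* We use induction on $K+P$, the case $K=P=1$ being trivial. Assume $K\le P$ and $2^t<P\le2^{t+1}$. Note that $\rho(2^j)\ge\min(2^j,9)$ for all $j$.

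Suppose $K>2^t$. Modulo 2, we have $(x+y)^{2^{t+1}}=x^{2^{t+1}}+y^{2^{t+1}}$, while $(x+y)^{2^{t+1}-1}$ contains the monomial $x^{2^t}y^{2^t-1}$. Thus $K\circ P=2^{t+1}<K+P-1$. Apply the Hurwitz–Radon theorem with $m=2^{t+1}$, padding $u$ with zeros.

Suppose $K\le2^t$. Then $(x+y)^{2^t}=y^{2^t}$ in the defining ring, so $K\circ P=2^t+K\circ(P-2^t)$. Apply the Hurwitz–Radon theorem to the first $2^t$ coordinates of $u$, and the induction hypothesis to the rest. If $K\circ P=K+P-1$, the corresponding equality holds for the pair $(K,P-2^t)$, which gives the second assertion. ∎

*Proof of Theorem 2.2, part 2.* Lemma S3 gives $\Phi_0$ with $K\circ P\le K+P-1<KP$ columns and $\pi(\Phi_0\Phi_0')=I$. Lemma S2, with $A=I-\Phi_0\Phi_0'$, covers all $M\ge K\circ P$.

The only remaining case is $M=K+P-2$ with $K\circ P=K+P-1$. Put $e=e_K\otimes e_P$. Dropping the form $z_Ku_P$ in Lemma S3 gives $\Phi_0$ with $M$ columns and $\pi(\Phi_0\Phi_0')=I-ee'$. In particular, $\Phi_0'e=0$. The matrix
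$$A=I-ee'-\Phi_0\Phi_0'\in\mathcal A$$
satisfies $Ae=0$. It is nonzero because $M<KP-1$. If $\Psi$ is near $\Phi_0$ and $\Psi'e=0$, then $\Psi\Psi'+A$ annihilates $e$ and is close to $I-ee'$. It is therefore positive semidefinite.

We now remove the restriction $\Psi'e=0$. For $x\perp e_K$ and $y\perp e_P$, define
$$F_\Phi(x,y)=\Phi'\{(e_K+x)\otimes(e_P+y)\}.$$
This is a map between spaces of dimension $M$. Since $\|F_{\Phi_0}(x,y)\|^2=(1+\|x\|^2)(1+\|y\|^2)-1$, the differential of $F_{\Phi_0}$ at the origin is an isometry. By the implicit function theorem, $F_\Phi$ has a small zero $(x,y)$ for every $\Phi$ near $\Phi_0$.

Put $g=(I+xe_K')\otimes(I+ye_P')$ and $\Psi=g'\Phi$. Then $\Psi$ is near $\Phi_0$ and $\Psi'e=0$. Hence $\Phi\Phi'+(g')^{-1}Ag^{-1}\succeq0$, and the added matrix is a nonzero element of $\mathcal A$. ∎

*Proof of Theorem 2.2, part 3.* Choose $d$ to minimize $m=d(\lceil K/d\rceil+\lceil P/d\rceil-1)$, so that $m\le K+P-1<KP$. Split $z$ and $u$ into blocks $z^{(i)}$ and $u^{(a)}$ of length $d$, padding with zeros. Regard the blocks as real numbers, complex numbers, quaternions or octonions.

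Define $\Psi_{ia}\in\mathbb R^{KP\times d}$ by $\Psi_{ia}'(z\otimes u)=z^{(i)}u^{(a)}$, and let $E_{ia}$ be the coordinate projection onto block $(i,a)$. Then $\Psi_{ia}=E_{ia}\Psi_{ia}$. Since the norm is multiplicative, $\pi(\Psi_{ia}\Psi_{ia}')=E_{ia}$. Form $\Phi_0$ by placing the matrices $\sum_{i+a=t}\Psi_{ia}$ side by side. It has $m$ columns.

We claim that no nonzero $Q\succeq0$ in $\mathcal S$ satisfies $Q\Phi_0=0$. Otherwise, choose $(i,a)$ with $QE_{ia}\ne0$ and $t=i+a$ minimal. Let $(j,b)\ne(i,a)$ also have sum $t$. The entries of $E_{ia}QE_{jb}$ are a rearrangement of those of $E_{ib}QE_{ja}$, and these vanish because $\min(i+b,j+a)<t$. Therefore
$$0=\operatorname{tr}\Big(\Psi_{ia}'Q\sum_{j+b=t}\Psi_{jb}\Big)=\operatorname{tr}(Q\Psi_{ia}\Psi_{ia}')=\operatorname{tr}(QE_{ia}).$$
Since $Q\succeq0$, this gives $QE_{ia}=0$, a contradiction.

If no $A\in\mathcal A$ were positive definite on $\ker\Phi_0'$, the separating hyperplane theorem would produce such a $Q$. So some $A\in\mathcal A$ is positive definite there, and $\Phi_0\Phi_0'+\varepsilon A\succ0$ for small $\varepsilon>0$. Lemma S2 applies. ∎

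### S2.3 The Case $M=P$

*Proof of Corollary 2.3.* If $K=2$, then $M_0=P-1$ and part 2 of Theorem 2.2 applies. If $K\le\rho(P)$, combine the Hurwitz–Radon theorem with Lemma S2. Finally, Adams (1962) shows that $K>\rho(P)$ implies $K\#P>P$. If also $K\ge3$, part 1 of Theorem 2.2 applies. ∎

*Proof of Proposition 3.1.* Outside a null set, (P1) holds and $\Phi_2\Phi_1^{-1}$ has distinct eigenvalues $\lambda_j$. Let $u_j$ be the corresponding left eigenvectors. The vectors $w_j=(-\lambda_j,1)'\otimes u_j$ form a basis of the complex space $\mathcal N$. If the eigenvalues are real, this basis can be taken real, and the proof of (2) applies.

Otherwise, arrange that $\lambda_2=\bar\lambda_1$ is nonreal and $u_2=\bar u_1$. Choose a nonzero real antisymmetric matrix $B$ that annihilates $u_3,\dots,u_P$, and put $A=J\otimes B\in\mathcal A$. Both $\Sigma$ and $A$ annihilate $w_3,\dots,w_P$. Also $w_1'Aw_1=0$ and $\bar w_1'Aw_1\ne0$, so $A$ is definite on the span of $\operatorname{Re}w_1$ and $\operatorname{Im}w_1$. Hence $\Sigma+\varepsilon A\succeq0$ for small $\varepsilon$ of the appropriate sign. ∎

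## S3 Proof of Theorem 2.4

### S3.1 Necessity

*Proof of part 1.* The positive semidefinite matrices of rank $M$ form a manifold $\mathcal M$ of dimension $\dim\mathcal S-h$. If the generic rank of $\pi|_{\mathcal M}$ is less than $\dim\mathcal M$, the constant rank theorem gives a fiber of positive dimension for almost every $\Phi$.

Otherwise $h=0$, and $\pi|_{\mathcal M}$ is generically a local diffeomorphism. In this case $c\ge1$, so the matrices of rank less than $M$ form a set of dimension $\dim\mathcal M-(c+1)\le\dim\mathcal S-2$.

The map $\pi$ preserves the trace, so it is proper on the positive semidefinite cone. The image $\mathcal E$ of the positive semidefinite matrices of rank less than $M$ is therefore a closed semialgebraic set of codimension at least two. Thus $\mathcal S\setminus\mathcal E$ is connected, and
$$\pi:\mathcal M\setminus\pi^{-1}(\mathcal E)\to\mathcal S\setminus\mathcal E$$
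is a proper map between manifolds of equal dimension. Its degree modulo 2 is zero, because $-I$ has no preimage. Every regular value therefore has an even number of preimages.

By Sard's theorem, $\mathcal E$ and the critical values lie in a proper algebraic subset of $\mathcal S$. For almost every $\Phi$, the point $\pi(\Phi\Phi')$ avoids this subset and so has a second preimage. ∎

### S3.2 A Criterion for Identifiability

Consider the projection onto $\mathcal A$ of the symmetric matrices with column space in $\mathcal N$. Its domain has dimension $\binom{c+1}2$ and its kernel is $\mathcal Q(\Phi)$. The annihilator of its image consists of the matrices in $\mathcal A$ that vanish on $\mathcal N$. Consequently,
$$\dim\mathcal Q(\Phi)\ge h,\quad\text{with equality if and only if (P1) holds.} \tag{3}$$

**Lemma S4.** *(a) If (P1) and (P2) hold generically, then almost every real $\Phi$ is identifiable. (b) If (P1) holds generically with $M+1$ columns, then (P1) and (P2) hold generically with $M$ columns.*

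*Proof.* (a) Define $\psi(\Phi)=\pi(\Phi\Phi')$ on complex matrices. For $\Phi$ of any rank, the annihilator in $\mathcal S$ of the image of $d\psi_\Phi$ is $\{Q\in\mathcal S:Q\Phi=0\}$.

For generic $\Phi$, the image of $d\psi_\Phi$ is the whole Zariski tangent space at $\psi(\Phi)$ to the closure of the image of $\psi$. If $\psi(\Phi^*)=\psi(\Phi)$, this tangent space contains the image of $d\psi_{\Phi^*}$. Hence $Q\Phi^*=0$ for all $Q\in\mathcal Q(\Phi)$. By (P2), $\Phi^{*\prime}$ annihilates $\mathcal N$. The matrix $\Phi^*\Phi^{*\prime}-\Phi\Phi'\in\mathcal A$ then vanishes on $\mathcal N$, and it is zero by (P1).

(b) Deleting a column enlarges $\mathcal N$, so (P1) persists. Let $\phi$ be the deleted column. By (3), $\dim\mathcal Q(\Phi)-\dim\mathcal Q([\Phi,\phi])=c$. Therefore $Q\mapsto Q\phi$ maps $\mathcal Q(\Phi)$ onto $\mathcal N$, which gives (P2). ∎

Lemmas S1 and S4 prove generic identifiability for $M\le K+P-2$. When $K=2$, this is exactly the range $h>0$.

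### S3.3 Three Features

Let $K=3$. For $p\ge1$, let $\gamma(p)\ge0$ solve $\gamma(\gamma+1)=3p(p-1)$, and put
$$\mu(p)=3p-\gamma(p),\qquad f(p,s)=3ps-3\binom p2-\binom s2 .$$
The main step is a bound on the dimension of the set $\mathcal S_s$ of complex matrices of rank $s$ in $\mathcal S$.

**Lemma S5.** *For $s\ge1$, we have $\dim\mathcal S_s\le\max\{f(P,s),\,s\mu(P)\}$.*

*Proof.* Each $Q\in\mathcal S_s$ can be written as $v'v$, where $v=[v_1,v_2,v_3]\in\mathbb C^{s\times3P}$ has rank $s$ and every $v_k'v_l$ is symmetric. Let $\mathcal V$ be the variety of such $v$. The fibers of $v\mapsto v'v$ are free orbits of $O_s(\mathbb C)$, so $\dim\mathcal S_s=\dim\mathcal V-\binom s2$.

*Step 1: a normal form.* Fix an irreducible component of $\mathcal V$. It is invariant under the connected group $GL_3\times GL_P$. Let $p\ge1$ be the generic rank of $v_1$ on it, and let $q=P-p$. By invariance, every linear combination of $v_1,v_2,v_3$ has rank at most $p$, and generically the first $p$ columns of $v_1$ are independent. Write
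$$v_1=[a,\ aT],\qquad v_l=[b_l,\ b_lT+y_l]\quad(l=2,3),$$
where $a,b_l\in\mathbb C^{s\times p}$, $T\in\mathbb C^{p\times q}$ and $y_l\in\mathbb C^{s\times q}$. After the column operation that removes $T$, the symmetry conditions imply
$$a'b_2,\ a'b_3,\ b_2'b_3\ \text{ are symmetric},\qquad a'y_l=0,\qquad b_2'y_3=b_3'y_2. \tag{4}$$

Let $U$ be the column space of $a$, let $D=U\cap U^\perp$, and let $\delta$ be the generic dimension of $D$. Then $\delta\le\min(p,s-p)$. If $\delta>0$, then $\det(a'a)=0$. Thus $a$ varies in a set of dimension at most $sp-\mathbf 1\{\delta>0\}$.

*Step 2: the choices for $b_2,b_3$.* Fix $a$. The space $\mathcal B=\{b:a'b\text{ is symmetric}\}$ has dimension $sp-\binom p2$. We claim that the cone
$$\mathcal Z=\{(b_2,b_3)\in\mathcal B^2:b_2'b_3\text{ is symmetric}\}$$
has codimension at least $\binom p2$ in $\mathcal B^2$.

For generic $w_0\in\mathbb C^{s\times p}$, put $w=w_0(a'w_0)^{-1}$. Then $a'w=I$, and $w'w=R'R$ for some invertible $R$. The pairs $(wG_2,wG_3)$ with $G_2,G_3$ symmetric form a linear subspace of $\mathcal B^2$. Such a pair lies in $\mathcal Z$ exactly when $RG_2R'$ and $RG_3R'$ commute.

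Commuting pairs have codimension $\binom p2$ among pairs of complex symmetric $p\times p$ matrices (Brennan et al., 1990). Every component of $\mathcal Z$ meets our subspace at the origin, and intersecting with a linear subspace cannot increase its codimension. This proves the claim. Hence $(b_2,b_3)$ varies in a set of dimension at most $2sp-3\binom p2$.

*Step 3: the choices for $y_2,y_3$.* Fix $a,b_2,b_3$. For $t\ne0$, the matrix $[a+tb_l,\ y_l]$ has the same rank as $v_1+tv_l$, which is at most $p$. Letting $t\to0$ shows that the columns of $y_l$ lie in $U$. By (4), they lie in $D$. This observation is Moore's (1977) lemma on flat bilinear forms.

Since $v$ has rank $s$, it follows that $[a,b_2,b_3]$ has rank $s$. The restrictions of $b_2'$ and $b_3'$ to $D$ thus have no common kernel, so one of them has rank at least $\delta/2$. By the last equation in (4), each of the $q$ pairs of corresponding columns of $y_2,y_3$ lies in a subspace of $D^2$ of dimension at most $\lfloor3\delta/2\rfloor$.

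Adding the $pq$ parameters of $T$ and subtracting $\binom s2$, the image of our component in $\mathcal S_s$ has dimension at most
$$f(p,s)-\mathbf 1\{\delta>0\}+q\theta,\qquad \theta=p+\lfloor3\delta/2\rfloor\le s+\lfloor\delta/2\rfloor\le\tfrac54s. \tag{5}$$

*Step 4: comparison.* If $q=0$, then (5) is at most $f(P,s)$. Assume $q\ge1$. We have
$$f(p,s)-s\mu(p)=-\tfrac12\{s-\gamma(p)\}\{s-\gamma(p)-1\}.$$
This is at most $1/8$. It is at most $0$ for $p\le2$, since $\gamma(1)=0$ and $\gamma(2)=2$ are integers.

The function $\mu(p)=3p+\frac12-\sqrt{3(p-\frac12)^2-\frac12}$ is convex on $[1,\infty)$, with
$$\mu(2)-\mu(1)=1,\qquad \mu(4)-\mu(3)=3-\tfrac12(\sqrt{145}-\sqrt{73})>\tfrac54 .$$
Hence $\mu(P)-\mu(p)$ is at least $q$ for all $p$, at least $(5q-1)/4$ for $p=2$, and at least $5q/4$ for $p\ge3$. The excess of (5) over $s\mu(p)$ is bounded as follows.

- If $\delta\le1$ and $p\le2$, it is at most $qs$.
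- If $\delta\le1$ and $p\ge3$, it is at most $\frac18+qs\le\frac54qs$.
- If $\delta\ge2$ and $p\ge3$, it is at most $\frac18-1+\frac54qs$.
- If $\delta=p=2$, then $\theta=5$ and $s\ge4$, so it is at most $5q-1\le s(5q-1)/4$.

In each case the excess is at most $s\{\mu(P)-\mu(p)\}$. Therefore (5) is at most $s\mu(P)$. ∎

*Proof of part 2.* By Lemma S4, it suffices to prove (P1) and (P2) for the largest $M$ with $h>0$. Write $\gamma=\gamma(P)$. For this $M$ we have $\gamma<c\le\gamma+1$, and so
$$h=\tfrac12(c-\gamma)(c+\gamma+1)\ge c(c-\gamma).$$

The pairs $(Q,\Phi)$ with $Q\in\mathcal S_s$ and $Q\Phi=0$ form a variety of dimension $\dim\mathcal S_s+M(3P-s)$. For generic $\Phi$ and $1\le s\le c$, Lemma S5 therefore gives
$$\dim\{\mathcal Q(\Phi)\cap\mathcal S_s\}\le\dim\mathcal S_s-sM\le\max\Big\{h-\binom{c-s+1}2,\ s(c-\gamma)\Big\}.$$
The right side is at most $h$, and it is strictly less than $h$ when $s<c$.

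No element of $\mathcal Q(\Phi)$ has rank above $c$. By (3), $\dim\mathcal Q(\Phi)=h$ and (P1) holds. The elements of rank below $c$ form a set of smaller dimension, so some element has rank $c$. This gives (P2). ∎

### S3.4 Arbitrarily Many Features

**Lemma S6.** *Let $k,p\ge2$, and let $L\subset(\mathbb C^k)^p$ be a generic subspace of dimension at least $(k-1)\lceil p/2\rceil$. If antisymmetric matrices $G_1,\dots,G_p$ satisfy $\sum_bG_bx_b=0$ for all $(x_1,\dots,x_p)\in L$, then they are all zero.*

*Proof.* The conclusion is a Zariski open condition on a list of vectors spanning $L$, so one example suffices. Cover $\{1,\dots,p\}$ by $\lceil p/2\rceil$ pairs $\{a,b\}$. For each pair and each $j<k$, take the vector with $x_a=e_j$, $x_b=e_{j+1}$ and all other components zero.

These vectors impose $(G_a)_{ij}=-(G_b)_{i,j+1}$. Antisymmetry then gives $(G_b)_{i,j+1}=(G_b)_{i+1,j}$ for $i,j<k$. Thus $G_b$ is a Hankel matrix, hence symmetric, hence zero. The first $k-1$ columns of $G_a$ then vanish, so $G_a=0$. ∎

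*Proof of part 3.* The case $M\le K+P-2$ was settled in Section S3.2. Suppose $1\le M\le\frac12(\lfloor K/2\rfloor-1)(\lfloor P/2\rfloor-1)$. Property (P1) is Zariski open among matrices of full column rank. By Lemma S4, it suffices to find one such matrix with $M+1$ columns that satisfies it.

Split $K=K_1+K_2$ and $P=P_1+P_2$ as evenly as possible, and put $W_{ij}=\mathbb C^{K_i}\otimes\mathbb C^{P_j}$. Choose the $M+1$ columns of $\Phi$ generically in $W_{11}\oplus W_{22}$. Then $\mathcal N\supset W_{12}\oplus W_{21}$. For $i=1,2$, the sum $\mathcal N+W_{ii}$ is the whole space, and $L_i=\mathcal N\cap W_{ii}$ is a generic subspace of $W_{ii}$ with
$$\dim L_i=K_iP_i-M-1\ge\tfrac12\max\{(K_i-1)(P_i+1),\ (K_i+1)(P_i-1)\}.$$

Suppose $A\in\mathcal A$ vanishes on $\mathcal N$. Its $W_{12}\times W_{21}$ block is then zero. By antisymmetry, its $W_{11}\times W_{22}$ block is zero as well. For $x\in L_1$, the vector $Ax$ is therefore orthogonal to $\mathcal N+W_{22}$, so $Ax=0$.

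Fix any $a\in\{1,\dots,P\}$, and apply Lemma S6 to the matrices $G_b=(A_{ka,lb})_{k,l\le K_1}$ with $b\le P_1$. This shows that the $W_{11}\times W_{11}$ and $W_{12}\times W_{11}$ blocks of $A$ vanish. Exchanging the two tensor factors shows that the $W_{21}\times W_{11}$ block vanishes. Hence $AW_{11}=0$, and in the same way $AW_{22}=0$. Since $A$ also vanishes on $W_{12}\oplus W_{21}$, we conclude that $A=0$. ∎
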